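# A Short Proof of a Logarithmic Bound for 2-Route Multicut

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-route multicut* problem asks for a cheapest set of edges in an undirected graph whose removal leaves none of $h$ given node pairs joined by two edge-disjoint paths. Chekuri and Khanna rounded the natural LP relaxation within a factor of $O(\log h\log^2 n)$ on $n$-node graphs. The best later ratio that we know of is $O(\log h\log\log h)$. We give a short, self-contained proof of an $O(\log h)$ bound for the same LP, which matches its known integrality gap up to a constant. When all pairs share a source, the bound is a constant. The algorithm consists of two rounds of the random partition of Călinescu, Karloff and Rabani. The second round uses a function taken from the disjoint paths algorithm of Suurballe and Tarjan. Menger's theorem is the only outside result needed to analyze the rounding.

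## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with edge costs $c(e)\ge 0$. A set $F\subseteq E$ *2-separates* two nodes if they are not joined by two edge-disjoint paths in $G-F$. Such sets are called *2-route cuts*. They bound the value of Kishimoto's 2-route flows [13], in which traffic travels on pairs of disjoint paths so that it survives the failure of an edge. Chekuri and Khanna [5] proved the first poly-logarithmic bounds on the gap between these cuts and flows for general costs. This paper gives a simpler proof of their main theorem, with a better bound.

**2-route Cut Problems:** Each of the following problems asks for an edge set of minimum cost.

- Multicut. The set must 2-separate each of $h$ pairs $s_1t_1,\dots,s_ht_h$, where $s_i\ne t_i$.
- Single-source multiple-sink. This is the case $s_1=\dots=s_h$.
- Multiway cut. The set must 2-separate every two of $h$ given terminals.

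**Results:** The main theorem of [5], Theorem 3 there, is an $O(\log h\log^2 n)$-approximation for 2-route multicut, measured against the natural LP relaxation. Let $k\le h$ be the number of distinct nodes among $s_1,\dots,s_h$, and let $H_k=1+\frac12+\dots+\frac1k$. We round the same LP within a factor of $48H_k$ in deterministic polynomial time (Theorem 1).

This implies their theorem, and also their bounds of $O(\log n)$ for the single-source problem and $O(\log n\log h)$ for multiway cut. For a single source the factor is 48. Chekuri and Khanna asked whether the LP gives a constant factor in that case, and we are not aware of an earlier answer.

We consider edge costs and edge-disjoint paths only, which is the setting of the three theorems of [5]. We do not treat the node variants or the sparsest cut problem mentioned in the introduction of that paper.

**Algorithmic ideas:** View an LP solution as edge lengths. Let $d_1$ be shortest path distance, and let $d_2$ be the least total length of two edge-disjoint paths. One would like to cut around balls of random radius in $d_2$. The obstacle is that $d_2(s,\cdot)$ can jump. On a cycle of length 1 through $s$, it is 0 at $s$ and 1 at every other node, however short the edges are.

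We use instead the function
$$g_s(v)=\tfrac12 d_2(s,v)-d_1(s,v).$$
On the same cycle $g_s$ still jumps next to $s$, but it then falls towards 0 in small steps. So every threshold below $1/2$ is close to the value of $g_s$ at some node, and we can break the cycle there. Lemma 1 shows that this happens on any cycle that crosses the threshold, in any graph. This property suffices to run the random partition of Călinescu, Karloff and Rabani (CKR) [4]. We run it once to make $d_1$ small and once more to make $g_s$ small. Then $d_2=2g_s+2d_1$ is small as well.

Both ingredients come from earlier work. The random threshold, the random order and the harmonic sum in the cost analysis are due to [4]; see also [9]. Chekuri and Khanna already applied them to 2-route cuts, using $d_2$. The function $2g_s$ is the label that Suurballe and Tarjan [16] compute to find shortest pairs of disjoint paths from one source. The reduced lengths and the splitting of a shortest path tree in Lemma 1 are taken from their algorithm, and the lemma is in essence a static form of its update step. Our contribution is to see that this step gives exactly the property that the CKR partition needs.

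**Related Work:** The proof in [5] rescales the LP solution at random and then calls an algorithm for ordinary multicut. It establishes feasibility by an induction with a case analysis on a shortest offending cycle.

We know of three later proofs. Barman and Chawla [2] obtain $O(\log^2 h)$. They use a separate metric for each pair, prove a two-sided version of the region growing lemma of [10], and recurse on both sides of each cut. Chuzhoy, Makarychev, Vijayaraghavan and Zhou [6] obtain $O(\log^{1.5}h)$ by repeatedly finding sparse cuts with the algorithm of Arora, Rao and Vazirani [1]. Guruganesh, Sanità and Swamy [12] obtain $O(\log h\log\log h)$ by recursive region growing with a finer volume estimate in the style of [7]. The proof below needs no rescaling, recursion or volume estimate, and it calls no other approximation algorithm.

Bruhn *et al.* [3] studied the single-source problem with unit costs. Kolman and Scheideler [14, 15] studied cuts for more than two routes. For ordinary flows, Günlük [11] proved flow-cut bounds that depend on the number of sources in place of the number of pairs.

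## 2 Preliminaries

Parallel edges are allowed, and two parallel edges form a cycle. We discard loops. We assume that $G$ is connected, since components can be handled separately. Let $S=\{s_1,\dots,s_h\}$, so that $|S|=k$.

**LP Relaxation:** We use the relaxation of [5]. For a path $P$, write $x(P)=\sum_{e\in P}x(e)$.

$$
\begin{aligned}
\min\ &\sum_{e\in E}c(e)x(e)\\
&x(P)+x(Q)\ge 1 &&\text{for all } i \text{ and all edge-disjoint } s_i\text{–}t_i \text{ paths } P,Q,\\
&x(e)\ge 0 &&\text{for all } e\in E.
\end{aligned}
$$

Its dual is the maximum 2-route multicommodity flow problem. A violated constraint can be found by minimum cost flow, so the ellipsoid method solves the LP in polynomial time.

Fix a feasible $x$. Let $d_1(a,b)$ be the least $x$-length of an $a$–$b$ path. Let $d_2(a,b)$ be the least total $x$-length of two edge-disjoint $a$–$b$ paths. We set $d_2(a,a)=0$, and $d_2(a,b)=\infty$ if no such paths exist. Both distances can be computed in polynomial time, and both always refer to the original graph $G$. Feasibility of $x$ says that $d_2(s_i,t_i)\ge1$ for all $i$.

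We use two standard consequences of Menger's theorem.

- *$d_2$ satisfies the triangle inequality.* Take two edge-disjoint $a$–$w$ paths and two edge-disjoint $w$–$b$ paths. Their union has two edges in every cut between $a$ and $b$, so it contains two edge-disjoint $a$–$b$ paths.
- *If each edge $e$ is replaced by two opposite arcs of length $x(e)$, then $d_2(a,b)$ is the least total length of two arc-disjoint directed $a$–$b$ paths.* Edge-disjoint paths give arc-disjoint ones. Conversely, two arc-disjoint paths have two arcs entering any set that contains $b$ but not $a$. These arcs come from different edges, so the underlying edges of the paths contain two edge-disjoint $a$–$b$ paths.

### 2.1 A Lemma on Cycles

Call a function $f:V\to[0,\infty]$ *tame* if the following holds for every real $\theta\ge0$. Whenever a cycle has both a node with $f\le\theta$ and a node with $f>\theta$, it has an edge $e$ with an end $v$ such that
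$$\theta<f(v)\le\theta+x(e).$$
The function $d_1(s,\cdot)$ is tame: take an edge of the cycle that leaves the ball of radius $\theta$ around $s$, and let $v$ be its outer end.

**Lemma 1** *For every node $s$, the function $g_s(v)=\frac12d_2(s,v)-d_1(s,v)$ is tame.*

**Proof:** Replace each edge by two opposite arcs. Give the arc $u\to v$ of an edge $e$ the *reduced length*
$$\tfrac12\bigl(x(e)+d_1(s,u)-d_1(s,v)\bigr)\in[0,x(e)].$$
The $d_1$ terms telescope along a path, so $g_s(v)$ is the least total reduced length of two arc-disjoint $s$–$v$ paths. Let $T$ be a shortest path tree rooted at $s$. Its edges, directed away from $s$, are the *tree arcs*. They have reduced length 0.

Let $B=\{v: g_s(v)\le\theta\}$, which contains $s$, and let $C$ be a cycle that meets both $B$ and $V\setminus B$. Let $A$ be the node set of a component of $T-B$ that meets $C$. At least two edges of $C$ join $A$ to $V\setminus A$, while only one tree arc enters $A$. Hence $C$ has an edge $e=uv$, with $u\notin A$ and $v\in A$, whose arc $u\to v$ is not a tree arc. The path in $T$ from $v$ to $u$ leaves $A$, so it contains a node $z\in B$.

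Let $D$ consist of all tree arcs, the arc $u\to v$, and the arcs of two arc-disjoint $s$–$z$ paths of total reduced length $g_s(z)$. (The paths are empty if $z=s$.) The reduced length of $D$ is at most $\theta+x(e)$. We check that two arcs of $D$ enter every node set $X$ with $v\in X$ and $s\notin X$.

- If $z\in X$, each of the two $s$–$z$ paths enters $X$.
- If $u\notin X$, then $u\to v$ enters $X$, and so does an arc of the tree path from $s$ to $v$.
- Otherwise $X$ contains $u$ and $v$ but not $z$. Then $u$ and $v$ lie in different components of $T[X]$, and a tree arc enters each of these components from outside $X$.

By Menger's theorem, $D$ contains two arc-disjoint $s$–$v$ paths, so $g_s(v)\le\theta+x(e)$. Also $g_s(v)>\theta$, because $v\notin B$. $\square$

## 3 2-Route Multicut

We first state the form of the CKR partition that we use. The procedure $\mathrm{Partition}(U,f)$ takes a set $U\subseteq V$ and a tame function $f_s$ for each $s\in S\cap U$. We call the nodes of $S\cap U$ *centers*.

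1. Choose $\theta$ uniformly from $[0,1/12)$. Independently, put the centers in a uniformly random order.
2. Label each $v\in U$ with the first center $s$ such that $f_s(v)\le\theta$. If there is none, label $v$ with $\bot$.
3. For each edge $e$ of $G[U]$ and each end $v$ of $e$, examine the first center $s$ such that $f_s(v)\le\theta+x(e)$, if there is one. Delete $e$ if $f_s(v)>\theta$.

The algorithm computes an optimal LP solution $x$ and then runs two rounds.

- **Round 1.** Run Partition on $V$ with $f_s=d_1(s,\cdot)$. For each $r\in S$, the nodes labelled $r$ form a *cluster*.
- **Round 2.** Run Partition on each cluster with $f_s=g_s$.

The output is the set $F$ of all deleted edges.

### 3.1 Feasibility

The next two lemmas hold for every outcome of the random choices.

**Lemma 2** *Let $P$ and $Q$ be edge-disjoint paths in $G[U]$ with the same ends. If $\mathrm{Partition}(U,f)$ deletes no edge of $P\cup Q$, then it gives all nodes of $P\cup Q$ the same label.*

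**Proof:** The graph $P\cup Q$ is connected. All its degrees are even, so each of its edges lies on one of its cycles. It therefore suffices to show that a cycle $C$ of $G[U]$ carrying two different labels loses an edge.

Some label on $C$ is not $\bot$, so there is a first center $s$ such that $f_s\le\theta$ somewhere on $C$. We cannot have $f_s\le\theta$ on all of $C$, since then every node of $C$ would be labelled $s$. By tameness, $C$ has an edge $e$ with an end $v$ such that $\theta<f_s(v)\le\theta+x(e)$. The center that Step 3 examines for $e$ and $v$ is thus $s$ or an earlier one. By the choice of $s$, every earlier center also has value greater than $\theta$ at $v$. So $e$ is deleted. $\square$

**Lemma 3** *The set $F$ 2-separates every pair $s_it_i$.*

**Proof:** Suppose that $G-F$ contains edge-disjoint $s_i$–$t_i$ paths $P$ and $Q$. Since $d_1(s_i,s_i)=0$, Round 1 gives $s_i$ a label $r\ne\bot$. By Lemma 2, $P\cup Q$ lies in the cluster $U$ of nodes labelled $r$.

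In Round 2, $s_i$ is a center of $U$ and $g_{s_i}(s_i)=0$, so $s_i$ gets a label $s\in S\cap U$. By Lemma 2 again, $t_i$ gets the same label. For $v\in\{s_i,t_i\}$ we therefore have
$$g_s(v)<\tfrac1{12}\qquad\text{and}\qquad d_1(s,v)\le d_1(r,s)+d_1(r,v)<\tfrac16 .$$
Hence $d_2(s,v)=2g_s(v)+2d_1(s,v)<\frac12$. The triangle inequality gives $d_2(s_i,t_i)<1$, contrary to the LP constraints. $\square$

### 3.2 Cost Analysis

**Lemma 4** *Let $e$ be an edge of $G[U]$ and let $v$ be an end of $e$. In $\mathrm{Partition}(U,f)$, the test for $e$ and $v$ in Step 3 deletes $e$ with probability at most $12H_k\,x(e)$.*

**Proof:** Number the centers in nondecreasing order of $f_s(v)$. Suppose that the test examines the $j$th center $s$ and deletes $e$. Then $f_s(v)-x(e)\le\theta<f_s(v)$, an event of probability at most $12x(e)$. The $j-1$ centers with smaller numbers also have value at most $\theta+x(e)$ at $v$. So $s$ precedes all of them in the random order, an event of probability $1/j$. The two events are independent, and summing over $j\le k$ gives the bound. $\square$

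An edge has two ends and takes part in at most one call of Partition in each round. Hence
$$\Pr[e\in F]\le 48H_k\,x(e)\qquad\text{for every } e\in E,$$
and the expected cost of $F$ is at most $48H_k\sum_e c(e)x(e)$.

Each call can be made deterministic by the method of conditional expectations. Charge $c(e)$ for each test in Step 3 that deletes $e$. By Lemma 4, the expected total charge is at most $24H_k\sum_{e\in G[U]}c(e)x(e)$. The procedure depends on $\theta$ only through which of the numbers $f_s(v)$ and $f_s(v)-x(e)$ are at most $\theta$, so only polynomially many values of $\theta$ need to be tried.

Now fix $\theta$ and an initial segment of the order. If the center examined for $e$ and $v$ exists and is not in that segment, it is uniform among the remaining centers with $f_s(v)\le\theta+x(e)$. Thus the conditional expectation of the charge is computable in polynomial time. We choose $\theta$, and then the centers one at a time, so that it never increases. Together with Lemma 3, this proves the theorem.

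**Theorem 1** *Consider 2-route multicut for edge-disjoint paths in an undirected graph with nonnegative edge costs, with $h$ pairs and $k$ distinct sources. There is a deterministic polynomial time algorithm that finds a solution of cost at most $48H_k\le48(1+\ln h)$ times the LP optimum.*

## 4 Single-Source and Multiway 2-Route Cuts

A single-source instance has $k=1$. A multiway instance with $h$ terminals has $k\le h$. Theorem 1 therefore gives the following.

**Corollary 1** *In the setting of Theorem 1, the single-source problem has a 48-approximation, and multiway cut with $h$ terminals has a $48H_h$-approximation. Both ratios hold against the LP optimum.*

**Remark 4.1** For multiway cut, and hence for multicut, the logarithm cannot be avoided with this LP. This is known from [8] and [5, Lemma 5], and we recall the argument. Take a cubic graph of girth $\gamma=\Omega(\log n)$ with unit costs, and make every node a terminal. Setting $x(e)=1/\gamma$ on all edges is feasible and costs $3n/(2\gamma)$. An integral solution must leave a forest, so it deletes more than $n/2$ edges.

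## 5 Conclusions

With edge costs and edge-disjoint paths, the worst-case gap between 2-route multicuts and 2-route flows in undirected graphs is $\Theta(\log h)$, as it is for ordinary multicut [10]. For a single source the gap is bounded by a constant. We have not tried to optimize the factor 48.

Lemma 1 relies on one tree that supplies a path of reduced length zero to every node. We do not know whether a similar lemma gives a logarithmic bound for three or more routes.
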